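\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{hyp}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Qq}{\mathcal{Q}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bb}{\bar\beta}
\newcommand{\hm}{\widehat{\mu}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

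\begin{document}

\title[Optimal deviations for the invariant density of BMCs]{Optimal deviations and minimax rates for the invariant density of uniformly ergodic bifurcating Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bitseki Penda (2021) proved a moderate deviation principle for the kernel estimator of the invariant density of a bifurcating Markov chain, under conditions that restrict the bandwidth once the ergodic rate $\alpha$ exceeds $1/2$. We show that, when the transition density is not assumed bounded, the value $1/2$ is a threshold for every estimator. Consider all chains on $\RR^d$ that are uniformly ergodic with rate $\alpha$ and a fixed constant $M\geq 2/\alpha$, and whose invariant density lies in a H\"older ball of order $s$. With $n$ generations, $N=2^n$ and $\beta=\log 2/\log(1/\alpha)$, the pointwise minimax rate is $N^{-s/(2s+d)}$ for $\alpha<1/2$, $N^{-s/(2s+\beta d)}$ for $1/2<\alpha<1/\sqrt2$, and $N^{-s/(\beta s+\beta d)}$ for $\alpha>1/\sqrt2$. Explicit logarithms appear at the two critical values. These rates follow from bounds on deviation probabilities that match, up to constants, for all sample sizes and all small deviations, and that also cover transition densities bounded in $L^q$. One estimator attains them without knowing $\alpha$ or the confidence level. Under ergodicity and smoothness alone, we also find the minimax $L^p$ rates on a cube, up to logarithms in boundary cases, and we show that for $\alpha>1/2$ no estimator adapts to both the smoothness and the ergodic rate.
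\end{abstract}

\maketitle

\section{Introduction}

Bifurcating Markov chains (BMCs) describe a trait in a population where every cell divides in two. They grew out of the autoregressive model of Cowan and Staudte \cite{CS} for bacterial lineages, and Guyon \cite{Guyon} developed their theory in order to detect cellular aging. The long-run distribution of the trait is the invariant law $\mu$ of the Markov chain seen along a random lineage. Its density enters the estimators of division rates \cite{DHKR} and of transition densities \cite{BHO}, so one wants to know how accurately it can be estimated.

The known answers depend on the ergodic rate $\alpha$ of the lineage chain. Bitseki Penda, Hoffmann and Olivier \cite{BHO} obtained the rates of independent samples, up to logarithms, for $\alpha<1/2$ and a locally bounded transition density; see also \cite{BR}. Bitseki Penda and Delmas \cite{BD} proved a central limit theorem for the kernel estimator in which $\alpha$ restricts the bandwidth only beyond the Kesten--Stigum value $1/\sqrt2$ \cite{KS}. Bitseki Penda \cite{BP} then proved a moderate deviation principle in which the restriction starts at $1/2$, and drew attention to the discrepancy. These works give sufficient conditions for particular estimators. They leave open whether the value $1/2$ belongs to the statistical problem, and what the best accuracy is beyond it.

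We answer both questions for the class of uniformly ergodic BMCs with a H\"older invariant density, which is defined in Section \ref{sec:class}. Over this class, the rate of independent samples can be attained at a point if and only if $\alpha<1/2$. Between $1/2$ and $1/\sqrt2$, the dimension $d$ is replaced by $\beta d$, where $\beta=\log 2/\log(1/\alpha)$. A third regime starts at $1/\sqrt2$. We determine the optimal order of the exponent in the deviation probabilities, which is a minimax criterion in the spirit of Korostelev \cite{Kor}. We do so under any $L^q$ bound on the transition density, from no bound ($q=1$) to a uniform one ($q=\infty$). For $q=1$ we also obtain the $L^p$ rates. Finally, we show that adaptation to both the smoothness and the ergodic rate can cost a power of the sample size.

The exponent $\beta d$ has a simple heuristic explanation. A cell living $k$ generations before the last one can change by $\alpha^k$ the proportion of its descendants that fall in a window of volume $h^d$. When $\alpha^k\approx h^d$, this is comparable to the whole expected content of the window. There are only $2^{n-k}\approx 2^nh^{\beta d}$ such ancestors, against $2^nh^d$ observations in the window. Our lower bounds show that the choices made by these ancestors can be hidden, so that the genealogy does not help. This contrasts with a fixed finite reversible chain with known covariances, for which Roch and Rohe \cite{RR} overcome the Kesten--Stigum threshold by generalized least squares.

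Several tools come from earlier work. The martingale decomposition along generations is used in \cite{BDG,BHO,BP}. We add a stopping argument that controls its variance without a bounded transition density. The bandwidth rule is that of Lepski \cite{Lepski}, with the roles of the bias and the stochastic error exchanged; related rules give estimators of a mean that do not depend on the confidence level \cite{DLLO}. The lower bounds compare mixtures of models, following Le Cam \cite{LeCam}. Their new ingredient is a renewal chain with hidden marks, together with a way of realizing it by BMCs with a prescribed smooth invariant density.

We do not identify the constants in the exponents. The least favourable chains have irregular transition densities, so our lower bounds do not apply to classes in which the transition itself is smooth.

\section{The model and definition of the estimator}

\subsection{The binary tree and the probability kernels}

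Let $\GG_k=\{0,1\}^k$ be the $k$-th generation, with $\GG_0=\{\emptyset\}$, and let $\TT_n=\bigcup_{k\le n}\GG_k$. The daughters of the cell $u$ are $u0$ and $u1$. Throughout, $n\geq1$ and
\[
N=|\GG_n|=2^n .
\]
Let $\nu$ be a probability measure on $\RR^d$ and let $\Pp$ be a probability kernel from $\RR^d$ to $\RR^d\times\RR^d$.

\begin{defi}[Bifurcating Markov chain, see \cite{Guyon}]
The process $(X_u)$ is a BMC with initial law $\nu$ and kernel $\Pp$ if $X_\emptyset$ has law $\nu$ and, for every $k$, conditionally on $\Ff_k=\sigma(X_u,\,u\in\TT_k)$, the pairs $(X_{u0},X_{u1})$, $u\in\GG_k$, are independent with laws $\Pp(X_u,\cdot)$.
\end{defi}

The trait along a random lineage is a Markov chain with kernel $\Qq=(\Pp_0+\Pp_1)/2$, where $\Pp_0$ and $\Pp_1$ are the marginals of $\Pp$. We use the same symbol for a measure and its Lebesgue density, and we write $\langle\mu,f\rangle=\int f\,d\mu$.

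\subsection{The classes of chains}\label{sec:class}

Fix $\alpha\in(0,1)$, $s>0$, $q\in[1,\infty]$, and constants $M\geq2/\alpha$, $\Lambda>0$, $L\geq1$. The lower bound on $M$ is used only in the minimax lower bounds. Let $\|f\|_{C^s}$ be the sum of the uniform norms of the partial derivatives of $f$ of order less than $s$, and of the H\"older constants, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$.

\begin{hyp}[Uniform ergodicity]\label{hyp:erg}
The kernel $\Qq$ has an invariant probability $\mu$, and for all bounded measurable $f$ and all $k\geq0$,
\[
\|\Qq^kf-\langle\mu,f\rangle\|_\infty\leq M\alpha^k\|f\|_\infty .
\]
\end{hyp}

\begin{hyp}[Smoothness]\label{hyp:hol}
The law $\mu$ has a density with $\|\mu\|_{C^s}\leq\Lambda$.
\end{hyp}

\begin{hyp}[Transition density]\label{hyp:den}
The kernel $\Pp$ has a density, and $\|\Qq(y,\cdot)\|_{q}\leq L$ for all $y\in\RR^d$.
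\end{hyp}

We denote by $\Cc(s,\alpha,q)$ the class of BMCs that satisfy these three assumptions. The initial law is arbitrary, and sisters may be dependent.

\begin{rem}
For $q=1$, Assumption \ref{hyp:den} only asks for a density. The proof in \cite{BP} uses more, through its conditions on the array of test functions: it needs the image under $\Qq$ of the normalized smoothing kernel to stay bounded as the bandwidth shrinks. This holds for $q=\infty$, but ergodicity gives no bound on the transition density. For example, let $A(y)$ be the set containing $y$ in a countable partition into sets of positive $\mu$-measure. The kernel $\Qq(y,\cdot)=(1-\alpha)\mu+\alpha\,\mu(\cdot\,|\,A(y))$ satisfies Assumption \ref{hyp:erg}. Its density is unbounded near a point $x$ with $\mu(x)>0$ if sets of the partition shrink to $x$.
\end{rem}

\subsection{Kernel estimator of the invariant density}

Let $K$ be a bounded measurable function with compact support such that $\int K=1$ and $\int y^\kappa K(y)\,dy=0$ for all multi-indices with $0<|\kappa|<s$. For $0<h\leq1$ we set $K_h=h^{-d}K(\cdot/h)$ and
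\[
\hm_h(x)=\frac1N\sum_{u\in\GG_n}K_h(x-X_u),\qquad \xi_h(x)=\hm_h(x)-K_h\star\mu(x).
\]
By Taylor's formula there is a constant $B$, depending only on $K$, $s$, $d$ and $\Lambda$, such that
\begin{equation}\label{eq:bias}
\|K_h\star\mu-\mu\|_\infty\leq Bh^s .
\end{equation}
Let $\Hh_n=\{1,2^{-1},\dots,2^{-n}\}$. We say that $h\in\Hh_n$ is \emph{accepted} at $x$ if
\[
|\hm_{h'}(x)-\hm_{2h'}(x)|\leq(B+1)(1+2^s)\,(h')^s\quad\text{for all $h'\in\Hh_n$ with $h\leq h'<1$.}
\]
The bandwidth $1$ is always accepted. Let $\widehat h(x)$ be the smallest accepted bandwidth, and set
\[
\hm(x)=\hm_{\widehat h(x)}(x).
\]
This estimator uses only the unordered traits of generation $n$. It depends on $s$ and $\Lambda$, but not on $\alpha$, $q$, $M$ or $L$.

\subsection{The speed of deviations}

We set
\[
\beta=\frac{\log2}{\log(1/\alpha)},\qquad\bb=\max(2,\beta),\qquad\theta=\frac1q .
\]
Thus $\alpha^\beta=1/2$, and $\alpha=1/2$ and $\alpha=1/\sqrt2$ correspond to $\beta=1$ and $\beta=2$. For $0<\varepsilon\leq1$, let $\ell(\varepsilon)=\log(e/\varepsilon)$ if $\beta\in\{1,2\}$ and $\ell(\varepsilon)=1$ otherwise. Define
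\begin{equation}\label{eq:psi}
\psi(\varepsilon)=\min\Big\{\varepsilon^{2+d/s},\ \frac{\varepsilon^{\bb+\beta\theta d/s}}{\ell(\varepsilon)}\Big\}.
\end{equation}
The function $\psi$ is an increasing bijection of $(0,1]$, the ratio $\psi(\varepsilon)/\varepsilon^2$ is nondecreasing, and $\psi(\varepsilon)/\psi(\varepsilon/2)$ is bounded.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $K$ and the fixed parameters, never on $n$, $h$, $\varepsilon$, $x$ or the chain. We write $a\asymp b$ if $ca\leq b\leq Ca$. The symbol $\inf_T$ is an infimum over all estimators based on the whole labelled tree $(X_u,\,u\in\TT_n)$.

Section \ref{sec:main} states the results, ending with the two propositions on which they rest. Section \ref{sec:proofs} derives the theorems from these propositions, which are proved in Sections \ref{sec:upper} and \ref{sec:hide}. Section \ref{sec:app} collects classical inequalities.

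\section{Main results}\label{sec:main}

\subsection{Optimal deviations at a point}

Our main theorem covers moderate and large deviations together.

\begin{thm}\label{thm:point}
Write $\Cc=\Cc(s,\alpha,q)$. There is $\varepsilon_0>0$ such that, for all $n\geq1$ and $x\in\RR^d$,
\begin{align}
\sup_{\Cc}\PP\big(|\hm(x)-\mu(x)|>\varepsilon\big)&\leq C\exp\big(-cN\psi(\varepsilon)\big),&&0<\varepsilon\leq1,\label{eq:up}\\
\inf_T\sup_{\Cc}\PP\big(|T-\mu(x)|>\varepsilon\big)&\geq c\exp\big(-CN\psi(\varepsilon)\big),&&0<\varepsilon\leq\varepsilon_0.\label{eq:low}
\end{align}
\end{thm}

Let $r(n,t)$ be the infimum of the $\varepsilon>0$ for which some estimator $T$ satisfies $\sup_{\Cc}\PP(|T-\mu(x)|>\varepsilon)\leq e^{-t}$. This is the optimal radius of a confidence interval of level $1-e^{-t}$. In the notation of \cite{BP}, $t$ is the speed $b_n^2$.

\begin{cor}\label{cor:rate}
There is $t_0$ such that $r(n,t)\asymp\psi^{-1}(t/N)$ for $t_0\leq t\leq cN$. Moreover,
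\[
\inf_T\sup_{\Cc}\EE|T-\mu(x)|\asymp\psi^{-1}(1/N).
\]
Both orders are attained by $\hm$. For $q=1$ and $R\geq2$,
\[
\psi^{-1}(1/R)\asymp
\begin{cases}
R^{-s/(2s+d)}&\text{if }\alpha<1/2,\\
(R/\log R)^{-s/(2s+d)}&\text{if }\alpha=1/2,\\
R^{-s/(2s+\beta d)}&\text{if }1/2<\alpha<1/\sqrt2,\\
(R/\log R)^{-s/(2s+2d)}&\text{if }\alpha=1/\sqrt2,\\
R^{-s/(\beta s+\beta d)}&\text{if }\alpha>1/\sqrt2 .
\end{cases}
\]
\end{cor}

\begin{rem}
For general $q$ and $\beta\notin\{1,2\}$, the minimax rate is
\[
N^{-s/\max\{2s+d,\ 2s+\beta d/q,\ \beta s+\beta d/q\}} .
\]
For $\alpha<1/\sqrt2$ and $1<q<\infty$, it is therefore slower than for independent samples exactly when $\alpha>2^{-1/q}$. For $q=\infty$ it equals $\max(N^{-s/(2s+d)},\alpha^n)$.
\end{rem}

\begin{rem}
The loss is due to branching. Along one stationary lineage, the covariance of $f$ at lag $k$ is at most $M\alpha^k\|f\|_\infty\langle\mu,|f|\rangle$. The kernel estimator based on $N$ successive cells thus has variance $O(1/(Nh^d))$ for every $\alpha<1$.
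\end{rem}

\begin{rem}
All our lower bounds are proved with stationary chains whose sisters are conditionally independent. For $q=1$, these chains live in a fixed compact set.
\end{rem}

\subsection{The integrated risk}

Let $D=[0,1]^d$ and
\[
h_0=N^{-1/(\bb s+d)},\qquad h_1=N^{-1/(\bb s+\beta d)},\qquad p_*=\frac{\bb s+d}{(\beta-1)s}\quad(\text{for }\beta>1).
\]

\begin{thm}\label{thm:Lp}
Let $\Cc=\Cc(s,\alpha,1)$ and $1\leq p<\infty$, and set
\[
\rho_n=\max\Big\{N^{-\frac{s}{\bb s+d}},\ N^{-\frac{s+d/p}{\bb s+\beta d}}\Big\}=\max\{h_0^s,\,h_1^{s+d/p}\}.
\]
Then
\[
\inf_T\sup_{\Cc}\EE\|T-\mu\|_{L^p(D)}\geq c\rho_n
\quad\text{and}\quad
\sup_{\Cc}\big(\EE\|\hm-\mu\|_{L^p(D)}^p\big)^{1/p}\leq C\rho_n ,
\]
except that the upper bound carries an extra factor $n^C$ if $\alpha=1/\sqrt2$, or if $\alpha>1/2$ and $p=p_*$.
\end{thm}

\begin{rem}
The second term of $\rho_n$ is the larger one exactly when $\alpha>1/2$ and $p>p_*$. This is a sparse zone in the sense of \cite{DJKP}. There it is caused by inhomogeneous smoothness. Here the smoothness is homogeneous, and the zone is caused by the dependence.
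\end{rem}

\subsection{Unknown smoothness and unknown ergodic rate}

The estimator $\hm$ adapts to $\alpha$ when $s$ is known. The next result limits what can be done when both are unknown. Let $\mathcal I(s)$ be the set of chains in $\Cc(s,\alpha,q)$ whose traits are independent and identically distributed. Its minimax rate is $N^{-s/(2s+d)}$.

\begin{thm}\label{thm:adapt}
Let $s'>s$ and $\varepsilon_n=N^{-s/(\beta s+\beta\theta d)}$. For every $n\geq1$, every $x$ and every estimator $T$,
\[
\sup_{\mathcal I(s)}\PP\big(|T-\mu(x)|>c\,\varepsilon_n\big)+\sup_{\Cc(s',\alpha,q)}\PP\big(|T-\mu(x)|>c\,\varepsilon_n\big)\geq\frac12 .
\]
If $q<\infty$, $\beta(s+\theta d)>2s+d$ and $s'$ is large enough, then $\varepsilon_n$ exceeds the minimax rates of both classes by a positive power of $N$.
\end{thm}

For $q=1$, the condition $\beta(s+d)>2s+d$ holds for every $\alpha>1/2$ when $s$ is small enough.

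\subsection{Fluctuations of the kernel estimator, and chains with hidden labels}\label{sec:tools}

The upper bounds follow from the next proposition.

\begin{prop}\label{prop:fluct}
Consider a chain in $\Cc(s,\alpha,q)$.
\begin{enumerate}
\item[(i)] For all $x\in\RR^d$ and $0<h\leq1$,
\[
\PP(|\xi_h(x)|>h^s)\leq C\exp\big(-cN\psi(h^s)\big).
\]
\item[(ii)] Let $q=1$, $\beta>1$, $\beta\neq2$, and $W(h)=\int_{\RR^d}\PP(|\xi_h(x)|>h^s)\,dx$. For every $r>0$, with $C$ depending on $r$,
\[
W(h)\leq\begin{cases}C\,(h_0/h)^{sp_*}&\text{if }h_0\leq h\leq h_1,\\
C\,h^d(h_1/h)^r&\text{if }h_1\leq h\leq1.\end{cases}
\]
For $\beta=2$ the same bounds hold with an extra factor $n^C$.
\end{enumerate}
\end{prop}

The lower bounds use processes that carry unobserved labels. A \emph{labelled model} consists of:
\begin{itemize}
\item a finite set $\Ll$ of labels, containing $0$;
\item a stochastic matrix $\Pi$ on $\Ll$ with $\Pi(a,0)=1-\alpha$ for all $a$, whose invariant law $\pi$ is positive;
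\item probability densities $H_a$, $a\in\Ll$, that vanish outside a compact set $S_0$, and a probability density $G$ that vanishes on $S_0$.
\end{itemize}
We give the root a mother $\partial$, whose label has law $\pi$. Each cell of $\TT_n$ independently draws its label from $\Pi(a,\cdot)$, where $a$ is the label of its mother. Cells with label $0$ are \emph{active} and the others are \emph{dormant}. Given the labels, the traits are independent. An active cell whose mother has label $a$ has density $H_a$, and a dormant cell has density $G$.

Let $\PP^\star$ be the law of the traits $(X_u,\,u\in\TT_n)$, and set
\[
\bar H=\sum_a\pi(a)H_a,\qquad\mu^\star=(1-\alpha)\bar H+\alpha G .
\]
The model is \emph{admissible} if $\|\mu^\star\|_{C^s}\leq\Lambda$ and, in the case $q>1$, if moreover $\max_a\|H_a\|_q\leq L$ and $\|G\|_q\leq L\min_a\pi(a)$.

\begin{prop}\label{prop:hide}
For every admissible labelled model, there is a sequence of stationary chains in $\Cc(s,\alpha,q)$, all with invariant density $\mu^\star$, whose laws $\PP_i$ on $\TT_n$ satisfy
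\[
\frac1I\sum_{i=0}^{I-1}\PP_i\longrightarrow\PP^\star\quad\text{in total variation, as }I\to\infty .
\]
In particular, $\sup_i\EE_i[\Phi]\geq\EE^\star[\Phi]$ for every measurable function $\Phi\geq0$ of the traits.
\end{prop}

In a minimax lower bound, an admissible model may therefore be treated as a member of $\Cc(s,\alpha,q)$ with invariant density $\mu^\star$.

\section{Proof of Theorems \ref{thm:point}, \ref{thm:Lp} and \ref{thm:adapt} and Corollary \ref{cor:rate}}\label{sec:proofs}

\subsection{Proof of the upper bounds}

We call $h$ \emph{bad} at $x$ if $|\xi_h(x)|>h^s$. Let $h^\dagger(x)$ be the largest bad element of $\Hh_n$, or $2^{-n}$ if there is none.

\begin{lem}\label{lem:sel}
There is a constant $C_0>1$ such that $|\hm(x)-\mu(x)|\leq C_0\,h^\dagger(x)^s$.
\end{lem}

\begin{proof}
If $h$ is accepted, summing the differences between $\widehat h(x)$ and $h$ gives $|\hm(x)-\hm_h(x)|\leq Ch^s$. Suppose that $h^\dagger(x)<1$ and take $h=2h^\dagger(x)$. By \eqref{eq:bias}, $|\hm_{h'}(x)-\mu(x)|\leq(B+1)(h')^s$ for all $h'\geq h$ in $\Hh_n$. Hence $h$ is accepted and the claim follows. If $h^\dagger(x)=1$, take $h=1$ and use $|\hm_1(x)-\mu(x)|\leq\|K\|_\infty+\Lambda$.
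\end{proof}

\subsubsection*{Proof of \eqref{eq:up}}
The bound is trivial when $N\psi(\varepsilon)$ is below a constant. This covers the case $\varepsilon<C_02^{-ns}$, because $\psi(\varepsilon)\leq\varepsilon^{d/s}$. In the remaining case, Lemma \ref{lem:sel} shows that an error larger than $\varepsilon$ requires a bad $h\in\Hh_n$ with $h^s>\varepsilon/C_0$. By Proposition \ref{prop:fluct}(i) and the monotonicity of $\psi(\varepsilon)/\varepsilon^2$, this has probability at most
\[
C\sum_{j\geq0}\exp\big(-c\,4^{js}N\psi(\varepsilon/C_0)\big)\leq C\exp\big(-cN\psi(\varepsilon)\big).
\]

\subsubsection*{Proof of the upper bound in Theorem \ref{thm:Lp}}
First let $\beta>1$. Since $2^{-n}\leq h_0$, Lemma \ref{lem:sel} gives
\[
\EE\|\hm-\mu\|_{L^p(D)}^p\leq Ch_0^{sp}+C\sum_{h\in\Hh_n,\ h>h_0}h^{sp}W(h).
\]
We apply Proposition \ref{prop:fluct}(ii) with $r>sp+d$, assuming $\beta\neq2$. The terms with $h>h_1$ sum to at most $Ch_1^{sp+d}$. The other terms are at most $Ch_0^{sp}(h/h_0)^{s(p-p_*)}$. This expression is geometric along $\Hh_n$. It equals $Ch_0^{sp}$ at $h=h_0$, and $Ch_1^{sp+d}$ at $h=h_1$ because $(h_0/h_1)^{sp_*}=h_1^d$. The sum is thus at most $C\rho_n^p$ if $p\neq p_*$, and at most $Cn\rho_n^p$ if $p=p_*$. For $\beta=2$ we lose a further factor $n^C$.

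If $\beta\leq1$, then $\rho_n=N^{-s/(2s+d)}$. Choose $\alpha'\in(1/2,1/\sqrt2)$ so close to $1/2$ that the corresponding $p_*$ exceeds $p$. The result follows from the inclusion $\Cc(s,\alpha,1)\subset\Cc(s,\alpha',1)$.

\subsection{Bumps and delay lines}\label{sec:delay}

The classes are invariant under translation, so we take $x$ to be the centre of $D$. Dilating a smooth bump makes its $C^s$ norm, and its $L^q$ norm for $q>1$, as small as we wish. We can thus fix a smooth probability density $g$ with compact support $S_0$ such that $g\geq g_0>0$ on $D$, $\|g\|_{C^s}\leq\Lambda/2$, and $\|g\|_q\leq L/2$ if $q>1$.

Consider finitely many labelled models with $\|\bar H\|_{C^s}\leq\Lambda$ and $\max_a\|H_a\|_q\leq L$. By the same dilation, one smooth compactly supported $G$ makes them all admissible. We always use a common $G$ for the models being compared. For $q=1$ it can be fixed once and for all.

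Fix a smooth function $0\leq\varphi\leq1$ supported in $(-1/2,1/2)^d$, with $\varphi(0)=1$. Set
\[
\varphi_h(y)=\varphi\Big(\frac{y-x}{h}\Big),\qquad\phi_h=\varphi_h-\Big(\int\varphi_h\Big)g .
\]
Then $\int\phi_h=0$, $\|\phi_h\|_q\leq Ch^{\theta d}$ and $\|\phi_h\|_{C^s}\leq Ch^{-s}$. Also $g+t\phi_h\geq0$ for $-g_0\leq t\leq h^{-d}$. Hence there are constants $c_1,h_*\in(0,1/2)$ such that, for $h\leq h_*$:
\begin{enumerate}
\item[(B1)] if $-c_1\leq t\leq c_1h^{-\theta d}$, then $g+t\phi_h$ is a probability density that vanishes outside $S_0$, and $\|g+t\phi_h\|_q\leq L$;
\item[(B2)] if $|t|\leq c_1h^s$, then $\|g+t\phi_h\|_{C^s}\leq\Lambda$;
\item[(B3)] $\phi_h(x)\geq1/2$ and $\|\phi_h\|_{L^p(D)}\geq ch^{d/p}$.
\end{enumerate}

Let $k\geq1$, and let $\eta$ be a positive probability on a finite set $\Omega$ of \emph{marks}. A \emph{delay line} of length $k$ is a labelled model whose nonzero labels are the pairs $(j,\omega)$ with $1\leq j\leq k+1$ and $\omega\in\Omega$, and whose transitions to these labels are
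\[
\Pi\big(0,(1,\omega)\big)=\alpha\,\eta(\omega),\qquad
\Pi\big((j,\omega),(\min(j+1,k+1),\omega)\big)=\alpha .
\]
We call $j$ the \emph{age}; active cells have age $0$. The invariant law is $\pi(0)=1-\alpha$ and $\pi(j,\omega)=\pi_j\eta(\omega)$, where
\[
\pi_j=(1-\alpha)\alpha^j\quad(j\leq k),\qquad\pi_{k+1}=\alpha^{k+1}.
\]
The cells of $\TT_n$ are dormant with probability $\alpha$, independently of each other and of the label of $\partial$. A \emph{clone} is a connected component of the set of dormant cells in $\TT_n\cup\{\partial\}$. The mark is constant on each clone. The law of the ages does not depend on $\eta$, and given the ages, the marks of the clones are independent with law $\eta$.

\begin{lem}\label{lem:clones}
For $1\leq j\leq k$, let $\Nn_j$ be the number of clones that contain a cell of age $j$. Then
\[
\EE[\Nn_j]\leq1+4N2^{-j}u_j ,
\]
where $u_j=4/j$ if $\alpha=1/2$ and $u_j=1$ otherwise.
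\end{lem}

\begin{proof}
At most one clone contains $\partial$. Any other clone counted in $\Nn_j$ starts from a cell of age $1$ in a generation at most $n-j+1$. There are at most $4N2^{-j}$ possible starting cells. The clone must then survive for $j-1$ further generations. It is a Galton--Watson tree with binomial$(2,\alpha)$ offspring, and we call $z_j$ this survival probability. If $\alpha=1/2$, then $z_1=1$ and $z_{j+1}=z_j-z_j^2/4$. Hence $1/z_{j+1}\geq1/z_j+1/4$ and $z_j\leq4/j$.
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{thm:point}}

\begin{lem}\label{lem:pairs}
For every $h\leq h_*$ there are two pairs of models, such that in each pair the invariant densities differ by $t\phi_h$ for some $t\geq ch^s$:
\begin{enumerate}
\item[(a)] two members of $\mathcal I(s)$, with Kullback--Leibler divergence $\KL\leq CNh^{2s+d}$;
\item[(b)] two admissible delay lines, with $\KL\leq1+CNh^{\bb s+\beta\theta d}/\ell(h^s)$.
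\end{enumerate}
In (b), the division by $\ell(h^s)$ is omitted if $\beta=1$ and $q=\infty$.
\end{lem}

\begin{proof}
For (a), take independent traits with density $g+c_1h^s\phi_h$ or $g$. Then $\KL\leq|\TT_n|\,c_1^2h^{2s}\int\phi_h^2/g\leq CNh^{2s+d}$.

For (b), let $k_1\leq k_2$ be the smallest positive integers with $\alpha^{k_1}\leq h^{\theta d}$ and $\alpha^{k_2}\leq h^{s+\theta d}$. These two inequalities can be reversed up to a factor $\alpha$. Set
\[
J=\{k_1\}\ \text{ if }\beta<2,\qquad J=\{k_1,\dots,k_2\}\ \text{ if }\beta=2,\qquad J=\{k_2\}\ \text{ if }\beta>2 .
\]
We use delay lines of length $k_2$ with marks in $\Omega=\{0,1\}^J$. Let $A=c_1h^{-\theta d}$ and $\tau=A\sum_{j\in J}\pi_j$, so that $\tau\leq A\alpha^{k_1}\leq c_1$. Define
\[
H_a=\begin{cases}g+(A\omega_j-\tau/2)\,\phi_h&\text{if $a=(j,\omega)$ with $j\in J$},\\
g-(\tau/2)\,\phi_h&\text{otherwise.}\end{cases}
\]
These densities are covered by (B1).

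The two models differ only in the law of the marks. In both, the bits $\omega_j$ are independent. In the first model they are Bernoulli$(1/2)$, so that $\bar H=g$. In the second they are Bernoulli$(1/2+\delta_j)$, with
\[
\delta_j=\frac{\alpha^{k_2-j}}{4|J|}\leq\frac14 .
\]
There $\bar H=g+t_1\phi_h$, where
\[
t_1=A\sum_{j\in J}\pi_j\delta_j=\tfrac14(1-\alpha)A\alpha^{k_2}\in[ch^s,\,c_1h^s].
\]
By (B2), both models are admissible for a suitable common $G$. Their densities $\mu^\star$ differ by $(1-\alpha)t_1\phi_h$.

To bound the divergence of the second model from the first, we reveal all the ages. For each $j\in J$, we also reveal the bit $\omega_j$ of every clone that contains a cell of age $j$. Given this information, the traits have the same law in both models. The ages also have the same law. Given the ages, the revealed bits are independent, and a bit with index $j$ contributes at most $4\delta_j^2$ to the divergence. By data processing, Lemma \ref{lem:clones} and the identity $2^{-j}=\alpha^{\beta j}$,
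\[
\KL\leq4\sum_{j\in J}\EE[\Nn_j]\,\delta_j^2\leq\frac14+\frac{N\alpha^{2k_2}}{|J|^2}\sum_{j\in J}u_j\,\alpha^{(\beta-2)j}.
\]
The last term is at most
\[
CNu_{k_1}h^{2s+\beta\theta d}\ \ (\beta<2),\qquad
\frac{CNh^{2s+2\theta d}}{|J|}\ \ (\beta=2),\qquad
CNh^{\beta s+\beta\theta d}\ \ (\beta>2).
\]
Finally, $|J|\geq c\log(e/h)$ if $\beta=2$, and $u_{k_1}\leq C/\log(e/h)$ if $\beta=1$ and $\theta>0$.
\end{proof}

Take the pair with the smaller bound. Its divergence is at most $1+CN\psi(h^s)$. This remains true when $\beta=1$ and $q=\infty$, since then $\psi(h^s)\asymp h^{2s+d}$. By (B3), the two densities differ at $x$ by at least $c_2h^s$, for some constant $c_2>0$. Choose $h$ such that $c_2h^s=3\varepsilon$, which is allowed for $\varepsilon\leq\varepsilon_0:=c_2h_*^s/3$. No value of $T$ is within $\varepsilon$ of both targets. By Lemma \ref{lem:test}, one of the two error probabilities is at least $\frac14e^{-\KL}$. Proposition \ref{prop:hide} then gives \eqref{eq:low}.

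\subsection{Proof of Corollary \ref{cor:rate}}

Recall that $\psi(\lambda\varepsilon)\geq\lambda^2\psi(\varepsilon)$ for $\lambda\geq1$ and $\lambda\varepsilon\leq1$. Let $\lambda$ be a large constant, and let $t_0\leq t\leq cN$ with $t_0$ large and $c$ small. The right side of \eqref{eq:up} is at most $e^{-t}$ for $\varepsilon=\lambda\psi^{-1}(t/N)$. The right side of \eqref{eq:low} exceeds $e^{-t}$ for $\varepsilon=\lambda^{-1}\psi^{-1}(t/N)$. This gives the order of $r(n,t)$.

For the risk, integrate \eqref{eq:up}, using $|\hm(x)-\mu(x)|\leq C_0$, and apply \eqref{eq:low} with $\varepsilon=\varepsilon_0\psi^{-1}(1/N)$. The five cases follow by inverting \eqref{eq:psi}.

\subsection{Proof of the lower bound in Theorem \ref{thm:Lp}}

Here $q=1$. Pair (b) of Lemma \ref{lem:pairs}, with $h=h_*h_1$, has bounded divergence. By (B3), its densities are at distance at least $ch_1^{s+d/p}$ in $L^p(D)$. Lemma \ref{lem:test} gives the lower bound $ch_1^{s+d/p}$.

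It remains to prove the lower bound $ch_0^s$, and it suffices to do so in $L^1(D)$. Let $1/h$ be an integer, and split $D$ into $h^{-d}$ cubes $D_\omega$, $\omega\in\Omega$, of side $h$. Fix two smooth probability densities with disjoint supports in $(0,1)^d$. Let $w_{\omega,0}$ and $w_{\omega,1}$ be the probability densities on $D_\omega$ obtained from them by scaling and translation. For $\sigma\in\{0,1\}^\Omega$, the function
\[
w_\sigma=h^d\sum_{\omega\in\Omega}w_{\omega,\sigma_\omega}
\]
is a probability density with $\|w_\sigma\|_\infty\leq C$ and $\|w_\sigma\|_{C^s}\leq Ch^{-s}$. So there is a constant $c_3\in(0,1/2)$ such that $\|(1-t)g+tw_\sigma\|_{C^s}\leq\Lambda$ for $0\leq t\leq c_3h^s$. Below, $\sigma$ and $\sigma'$ differ at exactly one index $\omega$.

\subsubsection*{The case $\beta\leq2$}
Take independent traits with density $(1-t)g+tw_\sigma$, where $t=c_3h^s$. The divergence between the models $\sigma$ and $\sigma'$ is at most $CNh^{2s+d}$. If $h$ is a small enough multiple of $h_0$, their total variation distance is at most $1/2$.

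\subsubsection*{The case $\beta>2$}
Let $k$ be the smallest positive integer with $\alpha^k\leq c_3h^s$. Take a delay line of length $k$ with marks uniform on $\Omega$. Set $H_{(k,\omega)}=w_{\omega,\sigma_\omega}$, and $H_a=g$ for all other labels. Then $\bar H=(1-\pi_k)g+\pi_kw_\sigma$ with $\pi_k\asymp h^s$, and the model is admissible.

Couple the models $\sigma$ and $\sigma'$ with the same labels. Their traits can be taken equal unless some cell has the label $(k,\omega)$. By Lemma \ref{lem:clones}, this has probability at most
\[
h^d\,\EE[\Nn_k]\leq h^d+4Nh^{\beta s+d},
\]
which is at most $1/2$ if $h$ is a small enough multiple of $h_0$.

\medskip

In both cases we can take $h\asymp h_0$, and the invariant densities of $\sigma$ and $\sigma'$ are at distance at least $ch^{s+d}$ in $L^1(D_\omega)$. Lemma \ref{lem:assouad} and Proposition \ref{prop:hide} give the bound $ch^{-d}h^{s+d}\asymp h_0^s$.

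\subsection{Proof of Theorem \ref{thm:adapt}}

Choose $g$ and $G$ as in Section \ref{sec:delay}, with their $C^{s'}$ norms also at most $\Lambda$. Take a delay line with a single mark and length $k=n+k_0$. Define $h$ by $h^{s+\theta d}=\alpha^{k+1}$. The constant $k_0$ is chosen so large that $h\leq h_*$ and $\alpha^{k_0}\leq1/2$. Let $t=c_1h^s$, so that $t\asymp\varepsilon_n$. Indexing the labels by their age, set
\[
H_j=g-t\phi_h\quad(0\leq j\leq k),\qquad H_{k+1}=g+t(\alpha^{-k-1}-1)\phi_h .
\]
These densities are covered by (B1), because $t\alpha^{-k-1}=c_1h^{-\theta d}$. Since $\pi_{k+1}=\alpha^{k+1}$, we have $\bar H=g$. The model is therefore admissible for the smoothness $s'$, with $\mu^\star=(1-\alpha)g+\alpha G$.

With probability $1-\alpha^{k_0+1}\geq1/2$, the age of $\partial$ is at most $k_0$. On this event, the mother of every cell of $\TT_n$ has age at most $k$. Conditionally on it, the traits are thus independent with the common density
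\[
\mu'=(1-\alpha)(g-t\phi_h)+\alpha G .
\]
By (B1) and (B2), the independent model with density $\mu'$ belongs to $\mathcal I(s)$. It is within total variation distance $1/2$ of $\PP^\star$, and $|\mu'(x)-\mu^\star(x)|\geq(1-\alpha)t/2$. Lemma \ref{lem:test} and Proposition \ref{prop:hide} give the stated inequality.

For the last assertion, write $\varepsilon_n=N^{-1/\chi}$ with $\chi=\beta+\beta\theta d/s$. The assumptions give $\chi>2+d/s$ and $\chi>\beta$, hence $\chi>\bb$. The minimax rate of $\mathcal I(s)$ has exponent $1/(2+d/s)>1/\chi$. By Corollary \ref{cor:rate}, the exponent for $\Cc(s',\alpha,q)$ tends to $1/\bb>1/\chi$ as $s'\to\infty$.

\section{Proof of Proposition \ref{prop:fluct}}\label{sec:upper}

\subsection{A stopped martingale}

Let $K^\circ$ be the positive part or the negative part of $K$, and let $f(y)=h^{-d}K^\circ((x-y)/h)$. For $0\leq k\leq n$ we set
\[
f_k=\Qq^kf-\langle\mu,f\rangle,\qquad Z_k=2^{k-n}\sum_{u\in\GG_{n-k}}f_k(X_u).
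\]
These objects depend on $x$. The variable $\xi_h(x)$ is the difference of the two versions of $Z_0$. It is therefore enough to study the event $\{|Z_0|>h^s/2\}$. Define
\[
a_0=h^{-d},\qquad a_k=\alpha^kh^{-\theta d}\quad(k\geq1),\qquad b_k=2^{k-n}a_k,\qquad v_k=b_k\min(a_k,1).
\]
We have $f\geq0$, $\langle\mu,f\rangle\leq C$ and $\|f\|_\infty\leq Ch^{-d}$. H\"older's inequality and Assumption \ref{hyp:den} give $\|\Qq f\|_\infty\leq Ch^{-\theta d}$. Assumption \ref{hyp:erg}, applied to $\Qq f$, then gives a constant $C_1\geq1$ such that
\begin{equation}\label{eq:sup}
\|f_k\|_\infty\leq C_1a_k .
\end{equation}
For fixed $y$, the function $x\mapsto f_k(y)$ is the convolution of $h^{-d}K^\circ(\cdot/h)$ with the signed measure $\Qq^k(y,\cdot)-\mu$. This measure has total mass at most $M\alpha^k$ in absolute value, so
\begin{equation}\label{eq:L1}
\int_{\RR^d}|f_k(y)|\,dx\leq C\alpha^k\quad\text{for all }y .
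\end{equation}

For $k<n$ we have $Z_k-Z_{k+1}=\sum_{u\in\GG_{n-k-1}}\Delta_u$, where
\[
\Delta_u=2^{k-n}\big(f_k(X_{u0})+f_k(X_{u1})-2\Qq f_k(X_u)\big).
\]
Given $\Ff_{n-k-1}$, these variables are independent and centred, and $|\Delta_u|\leq Cb_k$. Let $V_k$ be the sum of their conditional variances.

\begin{lem}\label{lem:var}
We have $\int_{\RR^d}V_k\,dx\leq Cb_k\alpha^k$. On the event $\{|Z_{k+1}|\leq1\}$, we have $V_k\leq Cv_k$.
\end{lem}

\begin{proof}
Whatever the dependence between sisters, the conditional variance of $\Delta_u$ is at most $4\cdot2^{2(k-n)}\Qq(f_k^2)(X_u)$. By \eqref{eq:sup},
\[
V_k\leq Cb_kU_k,\qquad\text{where }U_k=2^{k+1-n}\sum_{u\in\GG_{n-k-1}}\Qq(|f_k|)(X_u).
\]
The first claim follows from \eqref{eq:L1}. For the second, \eqref{eq:sup} gives $U_k\leq C_1a_k$. Since $f\geq0$, we also have $|f_k|\leq f_k+2\langle\mu,f\rangle$, and so $U_k\leq Z_{k+1}+C$.
\end{proof}

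For $0\leq m\leq n$ we define
\[
Y_m=\sum_{k=0}^{m-1}\ind_{A_k}\,(Z_k-Z_{k+1}),\qquad A_k=\{|Z_j|\leq1\text{ for all }k<j\leq m\}\in\Ff_{n-k-1}.
\]
Then $Z_m+Y_m=Z_\zeta$, where $\zeta$ is the largest $j\leq m$ with $|Z_j|>1$, and $\zeta=0$ if there is none. If $|Z_m|$ and $|Y_m|$ are both at most $h^s/4$, then $|Z_\zeta|\leq1/2$, which forces $\zeta=0$. Consequently,
\begin{equation}\label{eq:split}
\{|Z_0|>h^s/2\}\subset\{|Z_m|>h^s/4\}\cup\{|Y_m|>h^s/4\}.
\end{equation}

\subsection{Proof of (i)}

Let $m$ be the smallest positive integer with $C_1a_m\leq h^s/4$. Then
\[
\alpha^m\asymp h^{s+\theta d},\qquad2^m\asymp h^{-\beta(s+\theta d)},\qquad m\leq C\log(e/h).
\]
If $m>n$, then $N\psi(h^s)\leq Nh^{\beta(s+\theta d)}\leq C$ and there is nothing to prove. So let $m\leq n$. By \eqref{eq:sup}, $|Z_m|\leq h^s/4$.

Order the cells by generation, and lexicographically within each generation. Then $Y_m$ is a sum of the martingale differences $\ind_{A_k}\Delta_u$. Lemmas \ref{lem:var} and \ref{lem:freedman} give
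\begin{equation}\label{eq:bern}
\PP(|Y_m|>h^s/4)\leq2\exp\Big(-\frac{c}{v\,h^{-2s}+b\,h^{-s}}\Big),\qquad v=\sum_{k<m}v_k,\quad b=\max_{k<m}b_k .
\end{equation}
For $k\geq1$, the sequence $2^ka_k$ is geometric, so $Nb\leq C\max(h^{-d},2^ma_m)$. Hence
\[
Nb\,h^{-s}\leq C\max\big(h^{-s-d},h^{-\beta(s+\theta d)}\big)\leq C/\psi(h^s).
\]

To bound $v$, define the real number $k_*\geq0$ by $\alpha^{k_*}=h^{\theta d}$. Then $2^{k_*}=h^{-\beta\theta d}$ and
\[
Nv\leq h^{-d}+2^{k_*}\sum_{1\leq k\leq k_*}(2\alpha)^{k-k_*}+2^{k_*}\sum_{k_*<k<m}(2\alpha^2)^{k-k_*}.
\]
The middle term is at most
\[
Ch^{-\theta d}\ \ (\beta<1),\qquad C2^{k_*}\log(e/h)\ \ (\beta=1),\qquad C2^{k_*}\ \ (\beta>1).
\]
Since $\alpha^{m-k_*}\asymp h^s$ and $2\alpha^2=\alpha^{2-\beta}$, the last term is at most
\[
C2^{k_*}\ \ (\beta<2),\qquad C2^{k_*}\log(e/h)\ \ (\beta=2),\qquad C2^{k_*}h^{-(\beta-2)s}\ \ (\beta>2).
\]
In every case,
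\[
Nv\,h^{-2s}\leq C\big(h^{-2s-d}+\ell(h^s)\,h^{-\bb s-\beta\theta d}\big)\leq C/\psi(h^s).
\]
Together with \eqref{eq:split} and \eqref{eq:bern}, this proves (i).

\subsection{Proof of (ii)}

Now $\theta=1$ and $2\alpha=\alpha^{1-\beta}>1$. For all $k\geq0$,
\[
a_k=\alpha^kh^{-d},\qquad b_k=\frac{(2\alpha)^k}{Nh^d}.
\]
Let $\|\cdot\|_{(r)}$ denote the norm of $L^r(\PP\otimes dx)$. By \eqref{eq:split}, it suffices to bound the $\PP\otimes dx$ measures of $\{|Z_m|>h^s/4\}$ and $\{|Y_m|>h^s/4\}$ for a suitable $m$.

Let $r\geq2$ and suppose that $b_k\leq1$. Since also $b_k\leq a_k$, we have $b_k^2\leq v_k$. Apply Lemma \ref{lem:rosenthal} conditionally on $\Ff_{n-k-1}$. On $A_k$, by Lemma \ref{lem:var},
\[
\EE\big[|Z_k-Z_{k+1}|^r\,\big|\,\Ff_{n-k-1}\big]\leq C\big(V_k^{r/2}+b_k^{r-2}V_k\big)\leq Cv_k^{r/2-1}V_k .
\]
Integrating and using Lemma \ref{lem:var} again, we get
\begin{equation}\label{eq:gamma}
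\|\ind_{A_k}(Z_k-Z_{k+1})\|_{(r)}^r\leq C\Gamma_k,\qquad
\Gamma_k=\min\big\{\alpha^kb_k^{r/2},\ h^d(a_kb_k)^{r/2}\big\}.
\end{equation}
We take $r$ so large that $\alpha(2\alpha)^{r/2}>1$. The first term in the minimum then increases geometrically with $k$. The second term is geometric with ratio $(2\alpha^2)^{r/2}$.

\subsubsection*{The case $h_0\leq h\leq h_1$ and $1<\beta<2$}
Let $m\geq0$ be the largest integer with $(2\alpha)^m\leq Nh^{2s+d}$. Then $b_m\leq h^{2s}\leq 2\alpha\, b_m$ and
\[
\alpha^m\asymp(Nh^{2s+d})^{-1/(\beta-1)}=(h_0/h)^{sp_*}.
\]
Since $h\leq h_1$, we have $(2\alpha)^m\leq h^{-(\beta-1)d}$, that is, $a_m\geq1$. Thus $2^{m-n}=b_m/a_m\leq1$, and $m\leq n$. By \eqref{eq:gamma} and Minkowski's inequality,
\[
\|Y_m\|_{(r)}^r\leq C\alpha^mb_m^{r/2}\leq C\alpha^mh^{sr}.
\]
By \eqref{eq:sup} and \eqref{eq:L1}, $\|Z_n\|_{(2)}^2\leq Ca_n\alpha^n=Cb_n\alpha^n$. Orthogonality of martingale increments and Lemma \ref{lem:var} then give
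\[
\|Z_m\|_{(2)}^2\leq C\sum_{k=m}^nb_k\alpha^k\leq Cb_m\alpha^m\leq C\alpha^mh^{2s},
\]
because $2\alpha^2<1$. Markov's inequality yields $W(h)\leq C\alpha^m$.

\subsubsection*{The case $h_0\leq h\leq h_1$ and $\beta>2$}
Let $m\geq0$ be the largest integer with $(2\alpha)^m\leq Nh^{s+d}$, so that $b_m\asymp h^s$. We have $m\leq n$, because $Nh_1^{s+d}=(2\alpha)^n$. By \eqref{eq:L1}, $\|Z_m\|_{(1)}\leq C\alpha^m$. Since $2\alpha^2>1$, Lemma \ref{lem:var} gives
\[
\|Y_m\|_{(2)}^2\leq C\sum_{k<m}b_k\alpha^k\leq C\alpha^mh^s .
\]
Markov's inequality yields
\[
W(h)\leq C\alpha^mh^{-s}\leq C(Nh^{\beta s+d})^{-1/(\beta-1)}=C(h_0/h)^{sp_*}.
\]

\subsubsection*{The case $h\geq h_1$ and $\beta\neq2$}
We take $m=n$. Here $Nh^{\beta d}\geq1$, so $b_k\leq b_n=a_n\leq1$ for all $k\leq n$. By \eqref{eq:sup} and \eqref{eq:L1}, $\|Z_n\|_{(r)}^r\leq Ca_n^{r-1}\alpha^n=C\Gamma_n$. Hence
\[
\|Z_n\|_{(r)}+\|Y_n\|_{(r)}\leq C\sum_{k=0}^n\Gamma_k^{1/r}.
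\]
If $\beta<2$, then $\Gamma_k$ increases geometrically up to $k_*$, where $\alpha^{k_*}=h^d$, and decreases geometrically afterwards. The sum is at most
\[
Ch^{d/r}(Nh^{\beta d})^{-1/2}=Ch^{d/r}h^s(h_1/h)^{s+\beta d/2}.
\]
If $\beta>2$, the second term in the minimum defining $\Gamma_k$ increases geometrically. The sum is at most
\[
Ch^{d/r}a_n=Ch^{d/r}h^s(h_1/h)^{s+d}.
\]
In both cases, Markov's inequality yields $W(h)\leq Ch^d(h_1/h)^{sr}$. This proves the claim, since $r$ can be taken arbitrarily large.

\subsubsection*{The case $\beta=2$}
We repeat the arguments given for $\beta<2$. The two decreasing geometric sums become sums of at most $n+1$ equal terms. This multiplies the bounds on $W(h)$ by at most $(n+1)^r$, and completes the proof of Proposition \ref{prop:fluct}.

\section{Proof of Proposition \ref{prop:hide}}\label{sec:hide}

We store the label of a dormant cell in the binary digits of its trait, starting from a position $i$, and then average over $i$.

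Let $F(y)=\int_{\{z_1\leq y_1\}}G(z)\,dz$. If $Y$ has density $G$, then $F(Y)$ is uniform on $[0,1]$. Since $\pi(0)=1-\alpha$, there is a step function $\lambda:[0,1)\to\Ll\setminus\{0\}$ that takes each value $b$ on a set of length $\pi(b)/\alpha$. For $i\geq0$, set
\[
\lambda_i(y)=\lambda\big(2^iF(y)\bmod1\big)\ \text{ if }G(y)>0,\qquad\lambda_i(y)=0\ \text{ otherwise.}
\]
Under $G$, the variable $\lambda_i$ equals $b\neq0$ with probability $\pi(b)/\alpha$. Under $\mu^\star$, it therefore has law $\pi$. Writing $a=\lambda_i(y)$ and $b=\lambda_i(z)$, we define
\[
\Qq_i(y,z)=(1-\alpha)H_a(z)+\alpha\,G(z)\frac{\Pi(a,b)}{\pi(b)},\qquad
\Pp_i(y,z,z')=\Qq_i(y,z)\,\Qq_i(y,z').
\]
Let $\PP_i$ be the law on $\TT_n$ of the BMC with kernel $\Pp_i$ and initial law $\mu^\star$.

\subsection{The chains belong to $\Cc(s,\alpha,q)$}

The function $\Qq_i(y,\cdot)$ is a probability density, under which $\lambda_i$ has law $\Pi(a,\cdot)$. Averaging over $a$ with the weights $\pi(a)$ and using $\pi\Pi=\pi$, we get $\mu^\star\Qq_i=\mu^\star$. Assumption \ref{hyp:hol} is part of admissibility. For $q>1$,
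\[
\|\Qq_i(y,\cdot)\|_q\leq(1-\alpha)L+\alpha\|G\|_q/\min_b\pi(b)\leq L,
\]
which gives Assumption \ref{hyp:den}.

For bounded $f$, the function $\Qq_if$ depends on $y$ only through $\lambda_i(y)$. Call it $\bar f(a)$. Then $\Qq_i^kf(y)=\Pi^{k-1}\bar f(a)$ for $k\geq1$, and $\langle\mu^\star,f\rangle=\langle\pi,\bar f\rangle$. Two copies of the label chain can be made to jump to $0$ together with probability $1-\alpha$ at each step. Hence
\[
\|\Qq_i^kf-\langle\mu^\star,f\rangle\|_\infty\leq2\alpha^{k-1}\|f\|_\infty\leq M\alpha^k\|f\|_\infty .
\]
The bound for $k=0$ is clear, so Assumption \ref{hyp:erg} holds.

\subsection{Convergence of the averages}

Let $y=(y_u,\,u\in\TT_n)$ and $\mathcal D=\{u:G(y_u)>0\}$. Consider labellings $\mathbf b=(b_u,\,u\in\TT_n)$ that are nonzero exactly on $\mathcal D$. Let $p^\star(y,\mathbf b)$ be the joint density of the traits and labels of $\TT_n$ in the labelled model. It is a product with the following factors:
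\begin{itemize}
\item for the root, $(1-\alpha)\bar H(y_\emptyset)$ if it is active and $\pi(b_\emptyset)G(y_\emptyset)$ if it is dormant;
\item for another cell $u$ whose mother has label $a$, $(1-\alpha)H_a(y_u)$ if it is active and $\Pi(a,b_u)G(y_u)$ if it is dormant.
\end{itemize}
Comparing these factors with $\mu^\star$ and $\Qq_i$, we see that the density of $\PP_i$ is
\[
p_i(y)=\frac{p^\star(y,\mathbf b^i)}{\prod_{u\in\mathcal D}\big(\pi(b_u^i)/\alpha\big)},\qquad b_u^i=\lambda_i(y_u).
\]
The map $z\mapsto2z\bmod1$ is ergodic for Lebesgue measure on $[0,1)^{\mathcal D}$. By Birkhoff's theorem, for almost every $y$, each of the finitely many labellings $\mathbf b$ occurs in the sequence $(\mathbf b^i)_{i\geq0}$ with frequency $\prod_{u\in\mathcal D}(\pi(b_u)/\alpha)$. Therefore
\[
\frac1I\sum_{i=0}^{I-1}p_i(y)\longrightarrow\sum_{\mathbf b}p^\star(y,\mathbf b)\quad\text{for almost every }y .
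\]
The limit is the density of $\PP^\star$, so Scheff\'e's lemma gives convergence in total variation. The inequality $\sup_i\EE_i[\Phi]\geq\EE^\star[\Phi]$ follows for bounded $\Phi\geq0$, and then for all $\Phi\geq0$ by monotone convergence. This proves Proposition \ref{prop:hide}.

\section{Appendix}\label{sec:app}

We first state the two classical inequalities used in the upper bounds.

\begin{lem}[Freedman \cite{Freedman}]\label{lem:freedman}
Let $(d_i)$ be finitely many martingale differences with $|d_i|\leq b$, whose conditional variances sum to at most $v$ almost surely. Then for all $\delta>0$,
\[
\PP\Big(\Big|\sum_id_i\Big|>\delta\Big)\leq2\exp\Big(-\frac{\delta^2}{2(v+b\delta)}\Big).
\]
\end{lem}

\begin{lem}[Rosenthal \cite{Rosenthal}]\label{lem:rosenthal}
For $r\geq2$ there is a constant $C_r$ such that, for independent centred random variables $(d_i)$,
\[
\EE\Big|\sum_id_i\Big|^r\leq C_r\Big(\sum_i\EE d_i^2\Big)^{r/2}+C_r\sum_i\EE|d_i|^r .
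\]
\end{lem}

The following facts on testing can be found in \cite[Chapter 2]{Tsybakov}. We write $\TV(P,P')=\sup_A|P(A)-P'(A)|$.

\begin{lem}\label{lem:test}
For probability measures $P$, $P'$ and any event $A$,
\[
P(A)+P'(A^c)\geq1-\TV(P,P')\geq\tfrac12e^{-\KL(P,P')}.
\]
Moreover, $2\,\TV(P,P')^2\leq\KL(P,P')\leq\int(dP/dP'-1)^2\,dP'$ when $P\ll P'$.
\end{lem}

Finally, we use this form of Assouad's lemma.

\begin{lem}\label{lem:assouad}
Let $(P_\sigma,\mu_\sigma)$, $\sigma\in\{0,1\}^\Omega$, be laws and functions, and let $D_\omega$, $\omega\in\Omega$, be disjoint subsets of $D$. Suppose that $\TV(P_\sigma,P_{\sigma'})\leq1/2$ and $\|\mu_\sigma-\mu_{\sigma'}\|_{L^1(D_\omega)}\geq\rho$ whenever $\sigma$ and $\sigma'$ differ exactly at $\omega$. Then every estimator $T$ satisfies
\[
\max_\sigma\EE_\sigma\|T-\mu_\sigma\|_{L^1(D)}\geq|\Omega|\rho/4 .
\]
\end{lem}

\begin{proof}
For such a pair, the triangle inequality shows that the two risks in $L^1(D_\omega)$ sum to at least $\rho\int\min(dP_\sigma,dP_{\sigma'})\geq\rho/2$. Average over $\sigma$ and sum over $\omega$.
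\end{proof}

\begin{thebibliography}{99}

\bibitem{BP} S.~V. Bitseki Penda. Moderate deviation principles for kernel estimator of invariant density in bifurcating Markov chains models. arXiv preprint, September 2021.

\bibitem{BD} S.~V. Bitseki Penda and J.-F. Delmas. Central limit theorem for kernel estimator of invariant density in bifurcating Markov chains models. \emph{J. Theoret. Probab.}, 36:1591--1625, 2023.

\bibitem{BDG} S.~V. Bitseki Penda, H.~Djellout and A.~Guillin. Deviation inequalities, moderate deviations and some limit theorems for bifurcating Markov chains with application. \emph{Ann. Appl. Probab.}, 24:235--291, 2014.

\bibitem{BHO} S.~V. Bitseki Penda, M.~Hoffmann and A.~Olivier. Adaptive estimation for bifurcating Markov chains. \emph{Bernoulli}, 23(4B):3598--3637, 2017.

\bibitem{BR} S.~V. Bitseki Penda and A.~Roche. Local bandwidth selection for kernel density estimation in a bifurcating Markov chain model. \emph{J. Nonparametr. Stat.}, 32:535--562, 2020.

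\bibitem{CS} R.~Cowan and R.~Staudte. The bifurcating autoregression model in cell lineage studies. \emph{Biometrics}, 42:769--783, 1986.

\bibitem{DLLO} L.~Devroye, M.~Lerasle, G.~Lugosi and R.~I. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 44:2695--2725, 2016.

\bibitem{DJKP} D.~L. Donoho, I.~M. Johnstone, G.~Kerkyacharian and D.~Picard. Density estimation by wavelet thresholding. \emph{Ann. Statist.}, 24:508--539, 1996.

\bibitem{DHKR} M.~Doumic, M.~Hoffmann, N.~Krell and L.~Robert. Statistical estimation of a growth-fragmentation model observed on a genealogical tree. \emph{Bernoulli}, 21:1760--1799, 2015.

\bibitem{Freedman} D.~A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 3:100--118, 1975.

\bibitem{Guyon} J.~Guyon. Limit theorems for bifurcating Markov chains. Application to the detection of cellular aging. \emph{Ann. Appl. Probab.}, 17:1538--1569, 2007.

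\bibitem{KS} H.~Kesten and B.~P. Stigum. Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.}, 37:1463--1481, 1966.

\bibitem{Kor} A.~Korostelev. A minimaxity criterion in nonparametric regression based on large-deviations probabilities. \emph{Ann. Statist.}, 24:1075--1083, 1996.

\bibitem{LeCam} L.~Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1:38--53, 1973.

\bibitem{Lepski} O.~V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35:454--466, 1990.

\bibitem{RR} S.~Roch and K.~Rohe. Generalized least squares can overcome the critical threshold in respondent-driven sampling. \emph{Proc. Natl. Acad. Sci. USA}, 115:10299--10304, 2018.

\bibitem{Rosenthal} H.~P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. \emph{Israel J. Math.}, 8:273--303, 1970.

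\bibitem{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, New York, 2009.

\end{thebibliography}

\end{document}
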